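# Optimal Private Model Training with Public Data in Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-private learner must protect its private samples but may use its public samples freely. Lowy, Li, Huang and Razaviyayn showed that on the Euclidean ball it cannot beat the better of two naïve baselines, and asked which property of a problem decides whether it can. We answer this question for stochastic convex optimization. To each symmetric convex domain in $\mathbb R^d$ and each Lipschitz norm we attach numbers $\beta_1,\dots,\beta_d$, determined by the fat-shattering dimension of the linear losses. With $n$ samples, $m$ of them public, the minimax excess risk is, up to logarithms,

$$\max_{k\le d}\ \beta_k\min\Big\{\frac1{\sqrt{m+1}},\ \frac{\sqrt k}{\nu}+\frac1{\sqrt n}\Big\},$$

where $\nu=n\varepsilon$ in the central model and $\nu=\varepsilon\sqrt n$ in the local model. This holds in every geometry once $\max\{m,\nu\}\ge d$. It holds at all sample sizes for Euclidean-Lipschitz losses on unconditional or unitarily invariant domains. Given enough samples, public data can beat both baselines exactly when no single $k$ nearly maximizes both $\beta_k$ and $\sqrt k\beta_k$. The largest possible gain is $d^{1/4}$, up to logarithms.

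## 1 Introduction

A training set often contains sensitive records, which call for differential privacy (DP), together with records that may be used freely. A learner that protects only the former is called *semi-DP* [BNS13, ABM19]. There are two naïve ways to be semi-DP: discard the private samples, or protect all the samples.

Lowy, Li, Huang and Razaviyayn [LLHR24] proved that the better of these baselines is optimal, up to logarithms, for stochastic convex optimization (SCO) on the Euclidean unit ball. Ullah et al. [UMBGA24] obtained the central bound concurrently. The optimal excess risk is

$$\min\Big\{\frac1{\sqrt m},\ \frac{\sqrt d}{\nu}+\frac1{\sqrt n}\Big\}.\tag{1}$$

For binary classes of finite VC dimension, however, combining the two kinds of data can beat both baselines [ABM19, BCM+20]. Lowy et al. asked whether a general property of the problem explains the difference.

A class of convex training problems is specified by its *geometry*: the domain $W$ and the set $G$ of allowed gradients.

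> **Question 1.** What is the optimal error of semi-DP training in a given geometry?

**Contribution 1: One formula for all geometries.** Up to logarithms, every geometry behaves like a family of Euclidean balls, one of dimension $k$ and radius $\beta_k$ for each $k\le d$. The optimal error is the largest of the corresponding rates (1). Theorem 3 proves this in the central and local models whenever $\max\{m,\nu\}\ge d$. It needs no smoothness of the losses and no uniform convexity of the norms.

Below this sample size the formula fails in some geometries (Section 4). Theorem 6 shows that it holds at all sample sizes for Euclidean-Lipschitz losses on a family of domains that includes ellipsoids, $\ell_p$ balls, group-norm balls and Schatten balls.

> **Question 2.** In which geometries does public data beat both baselines, and by how much?

**Contribution 2: A criterion for the value of public data.** The error of discarding the private data is governed by $\max_k\beta_k$. The error of protecting everything is governed by $\max_k\sqrt k\beta_k$. Public data helps when these maxima occur at different scales, and Corollary 5 determines the gain.

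The gain appears on standard domains. On the $\ell_{8/5}$ ball in dimension $n^2$, with central $\varepsilon=1$ and $m=\sqrt n$, both baselines have error $\tilde\Theta(n^{-1/4})$. The optimal error is $\tilde\Theta(n^{-7/16})$.

### 1.1 Techniques and Challenges

**Lower bounds:** A set of $k$ shattered gradients embeds a $k$-dimensional cube in the problem. One fingerprinting argument on that cube handles both privacy models.

**Algorithms:** The main work is to show that no instance is harder than these cubes.

For mean estimation, we use public data to choose both the covariance of the privacy noise and a matrix that weighs the public mean against the private mean. If the best choice has large error, its optimality conditions produce a large shattered set.

For training, this estimator cannot simply be placed inside gradient descent, because reusing the public samples overfits them. We instead train on public data, tilted by one private estimate of a linear term. What remains of the loss is a nonnegative Bregman divergence, and a constant-factor estimate of it suffices to halve the error. We obtain that estimate by running a DP algorithm on the *public* data. After $O(\log n)$ rounds, training is as accurate as mean estimation.

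When public samples are few, we write the model as a sum of two parts. One part is trained with private gradients and the other with public gradients.

### 1.2 Preliminaries and Notation

Let $W,G\subset\mathbb R^d$ be origin-symmetric convex bodies, and put $\|g\|=\max_{w\in W}\langle g,w\rangle$. We write $|\cdot|$ and $\mathbb B$ for the Euclidean norm and unit ball, $\xi$ for a standard Gaussian vector, and $\chi_i$ for independent random signs. The Gaussian width of $K$ is $\omega(K)=\mathbb E\max_{w\in K}\langle\xi,w\rangle$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

A *loss* is a function $f(w,z)$, convex in $w\in\mathbb R^d$, with measurable subgradients $\nabla f(w,z)\in G$. We normalize $f(0,z)=0$. Write $F(w)=\mathbb E_{z\sim P}f(w,z)$ and $F^*=\min_WF$, and let $F_S$ be the average loss on a sample $S$.

The learner receives $n$ i.i.d. samples, of which $m$ are public. It is *centrally $(\varepsilon,\delta)$-semi-DP* if, for every value of the public samples, its output is $(\varepsilon,\delta)$-DP under replacement of one private sample. In the *local* model each private sample stays with its owner, the protocol may be fully interactive, and the same condition is imposed on the whole transcript. In either model the minimax risk is

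$$\mathcal R=\sup_f\ \inf_{\text{semi-DP }\hat w\in W}\ \sup_P\ \mathbb EF(\hat w)-F^*.$$

Throughout, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/d$. Put $L=\ln(8nd/\delta)$ and $\delta_0=\min\{\delta,1/(2n)\}$. Let $\nu_N=N\varepsilon$ in the central model and $\nu_N=\varepsilon\sqrt N$ in the local model, with $\nu=\nu_n$.

**Definition (Shattering profile).** For $1\le k\le d$, let $\gamma_k$ be the largest $\gamma$ for which some $g_1,\dots,g_k\in G$ satisfy

$$[-\gamma,\gamma]^k\subseteq\{(\langle g_1,w\rangle,\dots,\langle g_k,w\rangle):w\in W\}.$$

Put $\beta_k=\sqrt k\gamma_k$, $\beta_{\max}=\max_k\beta_k$, $\Gamma=\max_k\sqrt k\beta_k$, and

$$\Phi=\max_{k\le d}\ \beta_k\min\Big\{\frac1{\sqrt{m+1}},\ \frac{\sqrt k}{\nu}+\frac1{\sqrt n}\Big\}.$$

For $W=G=\mathbb B$ every $\beta_k$ equals $1$, so $\Phi$ is the rate (1). We also use the Rademacher complexity

$$\mathrm{Rad}_N=\max_{g_1,\dots,g_N\in G}\frac1N\,\mathbb E\Big\|\sum_i\chi_ig_i\Big\|.$$

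The risk, the profile and $\mathrm{Rad}_N$ are unchanged by a change of coordinates $g\mapsto Mg$, $w\mapsto M^{-\top}w$. They scale linearly with $G$. In Section 2 and its proofs we therefore assume $\gamma_1=\max_{g\in G}\|g\|=1$.

### 1.3 Roadmap

Section 2 treats arbitrary geometries, and Section 3 treats small samples in high dimension. Related work and all proofs are in the Appendix.

## 2 Optimal Semi-DP Model Training in Every Geometry

### 2.1 Optimal Semi-DP Mean Estimation

Define

$$\mathcal C=\operatorname{conv}\{gg^\top:g\in G\},\qquad \mathcal L=\{\Lambda\succeq0:\ g^\top\Lambda g\le1\ \ \forall g\in G\},\qquad \ell(V)=\mathbb E\|V^{1/2}\xi\|.$$

The set $\mathcal C$ consists of the possible second moments of the data. The set $\mathcal L$ consists of the precision matrices of Gaussian mechanisms with unit sensitivity. Combining two independent estimates adds their precisions, which leads to the matrix in the next lemma.

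**Lemma 1.**

(a) *For every positive definite $C\in\mathcal C$ and every $t\ge0$,*

$$\min_{\Lambda\in\mathcal L}\ \ell\big((C^{-1}+t^2\Lambda)^{-1}\big)\ \lesssim\ L^{5/2}\max_{k\le d}\frac{k\gamma_k}{\sqrt{k+t^2}}.$$

(b) *For every $N$, $\mathrm{Rad}_N\lesssim L^{5/2}\beta_{\max}/\sqrt N$.*

(c) *There are coordinates in which $G\subseteq\mathbb B$ and $\omega(W)\lesssim L^{5/2}\Gamma$.*

Let $C_0$ maximize the determinant over $\mathcal C$. First-order optimality gives $g^\top C_0^{-1}g\le d$ for all $g\in G$.

**Algorithm 1: Matrix-weighted Gaussian estimator.**
*Input:* two public batches of size $b$ and one private batch of size $N$, all of vectors in $G$.

1. Set $\lambda=1+20dL/b$, $\sigma=6\sqrt L/\nu_N$ and $t^2=1/(b\sigma^2)$.
2. Let $C_1$ be the second moment of the first public batch, and set $\hat C=(C_1+\lambda C_0)/(1+\lambda)$.
3. Choose $\Lambda\in\mathcal L$ to minimize $\ell(V)$, where $V=(\hat C^{-1}+t^2\Lambda)^{-1}$.
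4. Release $y=\Lambda^{1/2}\bar g_{\rm priv}+\sigma\xi$, where $\bar g_{\rm priv}$ is the mean of the private batch.
5. Let $\bar g_{\rm pub}$ be the mean of the second public batch. Output a point $\hat\theta\in G$ nearest in $\|\cdot\|$ to $V(\hat C^{-1}\bar g_{\rm pub}+t^2\Lambda^{1/2}y)$.

**Proposition 2.** *Let $1\le b\le N\le n$. Algorithm 1 is $(\varepsilon,\delta)$-semi-DP. For every distribution on $G$ with mean $\theta$,*

$$\mathbb E\|\hat\theta-\theta\|\ \lesssim\ \mathrm{Rad}_N+\frac1n+\sqrt\lambda\,L^{5/2}\max_k\beta_k\min\Big\{\frac1{\sqrt b},\ \sigma\sqrt k\Big\}.$$

### 2.2 Optimal Semi-DP Stochastic Convex Optimization

**Theorem 3.** *For all $W$ and $G$, in both privacy models, if $\max\{m,\nu\}\ge d$ then*

$$\Phi\ \lesssim\ \mathcal R\ \lesssim\ L^5\,\Phi.$$

Each hard loss is a known function plus a linear one, so the lower bound also applies to mean estimation. The upper bound uses two constructions.

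**Noisy dual averaging.** Let $K$ be symmetric, compact and convex, and let $T\ge9/\sigma^2$. Put $\varphi(x)=\mathbb E\max_{w\in K}\langle x+\sigma\xi,w\rangle$. Given gradients $g_1,\dots,g_T$ online, the procedure $\mathrm{NDA}(K,\sigma)$ plays

$$x_t=\nabla\varphi\Big(-\frac1T\sum_{s<t}(g_s+\sigma\sqrt T\xi_s)\Big)\in K.$$

**Tangent models.** For a finite list of points $\pi$, define

$$a_\pi(z)=\operatorname*{avg}_{v\in\pi}\nabla f(v,z),\qquad D_\pi(w,z)=\operatorname*{avg}_{v\in\pi}\big[f(w,z)-f(v,z)-\langle\nabla f(v,z),w-v\rangle\big].$$

Then $a_\pi(z)\in G$ and $D_\pi\ge0$. For some $c_\pi(z)$,

$$f(w,z)=c_\pi(z)+\langle a_\pi(z),w\rangle+D_\pi(w,z).\tag{2}$$

We write $D_\pi(w)$ for the population average of $D_\pi(w,z)$, and $D_{\pi,S}(w)$ for its average on $S$.

**Algorithm 2: Tilted public training.**
Use the coordinates of Lemma 1(c). Start with $\pi=(0)$ and repeat the following $J=\lceil\log_2(2n)\rceil$ times, always with fresh samples.

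1. Run Algorithm 1 on the vectors $a_\pi(z)$ to obtain $\hat\theta$.
2. On a third public batch $S$ of size $b$, form $\tilde F_S(w)=F_S(w)+\langle\hat\theta-\operatorname{avg}_{z\in S}a_\pi(z),w\rangle$.
3. Run $\mathrm{NDA}(W,120\sqrt L/b)$ on the gradients of $\tilde F_S$. Replace $\pi$ by the list of iterates.

Output the average of the final list.

Each private sample contributes to only one noisy message. The noise in step 3 prevents overfitting and is not needed for privacy.

**Proposition 4.** *If the estimator in step 1 has expected error at most $\alpha$ for every distribution on $G$, then Algorithm 2 has excess risk $O(\alpha+L^3\Gamma/b+1/n)$.*

### 2.3 When Does Public Data Help?

Let $\mathcal R_{\rm pub}$ be the minimax risk with only the $m$ public samples. Let $\mathcal R_{\rm priv}$ be the minimax risk when all $n$ samples are private. Define

$$\mathrm{Gain}=\frac{\min\{\mathcal R_{\rm pub},\mathcal R_{\rm priv}\}}{\mathcal R},\qquad \kappa(W,G)=\min_{k\le d}\ \max\Big\{\frac{\beta_{\max}}{\beta_k},\ \frac{\Gamma}{\sqrt k\beta_k}\Big\}.$$

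**Corollary 5.** *In both models, $\mathrm{Gain}\lesssim L^5\kappa(W,G)$ whenever $\min\{m,\nu\}\ge d$. For some parameters in this range, $\mathrm{Gain}\gtrsim\kappa(W,G)/\log^5(2d)$. Moreover, $1\le\kappa(W,G)\le d^{1/4}$.*

For the Euclidean ball, $k=d$ maximizes both $\beta_k$ and $\sqrt k\beta_k$. Thus $\kappa=1$, in agreement with [LLHR24].

## 3 Optimal Semi-DP Model Training with Few Public Samples

A domain is *unconditional* if it is invariant under sign changes of the coordinates. A domain of matrices is *unitarily invariant* if it is invariant under left and right multiplication by orthogonal matrices.

**Theorem 6.** *Let $G=\mathbb B$, and let $W$ be unconditional or unitarily invariant. In both models, for all $d$, $n$ and $0\le m\le n$,*

$$\Phi/\sqrt L\ \lesssim\ \mathcal R\ \lesssim\ L^2\,\Phi.$$

*For unconditional $W$, the same bounds hold with $\gamma_k$ replaced by $\tilde\gamma_k$, the maximum over $w\in W$ of the $k$-th largest $|w_i|$.*

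For the $\ell_p$ ball with $1\le p\le2$ we have $\tilde\gamma_k=k^{-1/p}$. If $m\ge1$ and $1\le\nu^2/m\le d$, then

$$\mathcal R=\tilde\Theta\Big(\frac1{\sqrt m}\Big(\frac m{\nu^2}\Big)^{1/p-1/2}+\frac1{\sqrt n}\Big).$$

This gives the example in the introduction.

For $W=[-1,1]\times d^{-1/4}\mathbb B^{d-1}$, take $m=d^2$, $\nu=d^{5/4}$ and $n=d^3$. Both baselines have error $\tilde\Theta(1/d)$, while $\mathcal R=\tilde\Theta(d^{-5/4})$. So the gain $d^{1/4}$ is attained up to logarithms.

The upper bound in Theorem 6 comes from the following result, which holds for every $W$.

**Proposition 7.** *Suppose $G\subseteq\mathbb B$ and $W\subseteq K+r\mathbb B$, where $K\subseteq W$ is symmetric, compact and convex. Then*

$$\mathcal R\ \lesssim\ \frac{\sqrt L\,\omega(K)}{\nu}+\frac r{\sqrt{m+1}}+\max_{N\ge n/2}\mathrm{Rad}_N.$$

**Algorithm 3: Split training.**
Treat some public samples as private if necessary, so that $m\le n/2$. Let $z_1,\dots,z_m$ be the public ones. Use the loss $f^+=f+\operatorname{dist}(\cdot,W)$, with Euclidean distance. Divide the $T$ steps of $\mathrm{NDA}(K,12\sqrt L/\nu)$ into $m$ equal phases, and set $y_1=0$. In phase $j$:

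1. At step $t$, set $w_t=x_t+y_j$, where $x_t$ is the NDA iterate. Give NDA the gradient $g_t=\nabla F^+_{S_j}(w_t)$, where $S_j=(z_j,\dots,z_n)$.
2. At the end of the phase, let $y_{j+1}$ be the projection onto $r\mathbb B$ of $y_j-\frac r{2\sqrt m}\operatorname{avg}_t\nabla f^+(w_t,z_j)$. The average is over the phase.

Output the Euclidean projection onto $W$ of the average of all the $w_t$. If $m=0$, use one phase and omit step 2.

## 4 Conclusion

In the ranges covered by Theorems 3 and 6, the shattering profile determines the optimal error of semi-DP convex training and the value of public data.

Arbitrary geometries with $\max\{m,\nu\}<d$ remain open, and the profile alone cannot settle them. For example, $W=\mathbb B$ with $G$ the $\ell_1$ ball also has $\beta_k=1$. Yet gradient descent with the projection mechanism of [NTZ13] has error $\tilde O(\nu^{-1/3})$ there in any dimension (compare [GGKKM24]).

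Our results concern approximate DP, symmetric domains and in-distribution public data. They do not address running time.

# Appendix

## A Related Work

**Semi-DP learning and estimation:** The closest works are [LLHR24, UMBGA24], which determine the rate on the Euclidean ball. Gains from public data were known for VC classes [ABM19, BCM+20], for generalized linear models [UMBGA24], and under assumptions on the distribution or its gradients [ZWB21, AGM+22, BKS22]. Our bounds are worst-case over all distributions and all convex losses in the given geometry.

Algorithm 1 is a matrix version of the weighted Gaussian estimator of [LLHR24]. Preconditioning with public data appears in [AGM+22, BKS22]. The cost of not knowing the covariance is studied in [GLSUZ26].

**Geometry without public data:** Private optimization in non-Euclidean geometries is studied in [TTZ14, AFKT21, BGN21, GLLST22], and private mean estimation over general bodies in [HT10, NTZ13, NT24]. Here the case $m=0$ is an ingredient, and the subject is the trade-off between the two kinds of data.

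Lemma 1(c) is essentially the factorization theorem of [DNTT18], with shattering in place of volume. Part (b) is a relation of a classical kind between Rademacher averages and shattering. Part (a) extends the strategy of [DNTT18], which combines optimality conditions, $K$-convexity and restricted invertibility, to a sum of public and private precisions.

**Other borrowed ideas:** The use of nonnegative Bregman divergences to bound generalization error in SCO is from [CLY23]. Correcting a local objective by a global linear term is standard in distributed optimization [SSZ14, JLY19], where the analysis uses smoothness. Gaussian smoothing of a support function is analyzed in [ALST14], and perturbed-leader methods are used for privacy in [AS17].

The lower bound uses the Beta-prior fingerprinting identity of [SU17]. It splits the score into public and private parts as in [UMBGA24]. Its local version follows the Fisher information approach of [BCÖ20].

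## B Standard Tools

**(F1) Gaussian mechanism** [BS16]. In each of $T$ adaptive rounds, suppose at least $N$ users each hold a vector in $\mathbb B$. Releasing the averages with noise $\sigma\sqrt T\xi_t$ is $(\varepsilon,\delta_0)$-DP if $\sigma\ge6\sqrt L/\nu_N$. In the local model, each of the $N'$ participants in a round adds independent noise $\sigma\sqrt{N'T}\xi$.

**(F2) Privacy and expectations.** Let $Y$ be an $(\varepsilon,\delta)$-DP function of i.i.d. samples $z_i$. Let $z'$ be a fresh sample, and let $0\le\phi\le M$. Then

$$\mathbb E\phi(Y,z_i)\le e^\varepsilon\,\mathbb E\phi(Y,z')+M\delta,$$

and the same holds with $z_i$ and $z'$ exchanged. This follows by swapping $z_i$ and $z'$.

**(F3) Comparisons.** In any norm, $\mathbb E\|V^{1/2}\xi\|$ is monotone in $V$, and $\mathbb E\|\sum\chi_ix_i\|\le\sqrt{\pi/2}\,\mathbb E\|\sum\xi_ix_i\|$. For independent $x_i$, we also have $\mathbb E\|\sum(x_i-\mathbb Ex_i)\|\le2\,\mathbb E\|\sum\chi_ix_i\|$.

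**(F4) Pisier's $K$-convexity inequality** [Pis89, Ch. 2]. Let $\|\cdot\|_W$ be the norm with unit ball $W$. If $u:\mathbb R^d\to W$ is measurable and $H=\mathbb E[u(\xi)\xi^\top]$, then $\mathbb E\|H\xi\|_W\lesssim\log(2d)$.

**(F5) Restricted invertibility** [SS12]. If $\sum_{i\le N}v_iv_i^\top=I_k$, then some $\lfloor k/4\rfloor$ of the $v_i$ have Gram matrix at least $\frac k{4N}I$.

We use the following consequence. Suppose a finitely supported random vector $x$ satisfies $\mathbb E\langle x,v\rangle^2\ge\mu|v|^2$ for all $v$ in a $k$-dimensional subspace. Then some $\max\{1,\lfloor k/4\rfloor\}$ points of its support have Gram matrix at least $\frac{\mu k}4I$. To see this, project onto the subspace, whiten, and approximate the probabilities by rationals. For $k<4$, take the longest vector.

**(F6) Sauer–Shelah lemma.** Let $g_1,\dots,g_j\in G$. Suppose that for more than half of the $y\in\{\pm1\}^j$, some $w\in W$ has $\langle g_i,w\rangle=\gamma y_i$ for all $i$. These sign vectors shatter $\lceil j/2\rceil$ coordinates. By convexity, $\gamma_{\lceil j/2\rceil}\ge\gamma$.

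**(F7) Matrix Bernstein inequality** [Tro12]. Let $x_1,\dots,x_N\in\mathbb R^d$ be i.i.d. with $|x_i|^2\le R$ and $\mathbb Ex_ix_i^\top\preceq I$. Their empirical second moment is within $1/2$ of its mean in operator norm, except with probability $2de^{-N/(10R)}$.

**Lemma 8.** *Suppose $|g_t|\le3$ and each $g_t$ is chosen before $\xi_t$ is drawn. Then $\mathrm{NDA}(K,\sigma)$ satisfies*

$$\mathbb E\max_{x\in K}\frac1T\sum_t\langle g_t,x_t-x\rangle\le3\sigma\omega(K).$$

*Proof.* Let $h$ be the support function of $K$, let $\omega=\omega(K)$, and let $R$ be the Euclidean radius of $K$. Symmetry gives $R\,\mathbb E|\xi_1|\le\omega$. Since $\nabla^2\varphi(x)=\sigma^{-1}\mathbb E[\nabla h(x+\sigma\xi)\xi^\top]$, we get $\nabla^2\varphi\preceq(\omega/\sigma)I$. Subadditivity of $h$ gives

$$\mathbb E\varphi(x+\sigma\xi/\sqrt T)=\mathbb Eh\big(x+\sigma\sqrt{1+1/T}\,\xi\big)\le\varphi(x)+\frac{\sigma\omega}{2T}.$$

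Put $X_t=-\frac1T\sum_{s\le t}(g_s+\sigma\sqrt T\xi_s)$. The two bounds yield

$$\mathbb E\varphi(X_t)\le\mathbb E\varphi(X_{t-1})-\frac1T\mathbb E\langle g_t,x_t\rangle+\frac{9\omega}{2\sigma T^2}+\frac{\sigma\omega}{2T}.$$

Sum over $t$, using $\varphi(0)=\sigma\omega$ and $T\ge9/\sigma^2$, to get

$$\mathbb E\varphi(X_T)+\frac1T\sum_t\mathbb E\langle g_t,x_t\rangle\le2\sigma\omega.$$

Finally, $\mathbb Eh(-\frac1T\sum g_t)\le\mathbb Eh(X_T)+\sigma\omega$, and $h\le\varphi$ by Jensen's inequality. ∎

## C Optimal Semi-DP Model Training in Every Geometry

### C.1 Proof of Lemma 1

**(a)** The set $\mathcal L$ is compact and convex. Let $\Lambda$ be a minimizer, and choose coordinates in which $C^{-1}+t^2\Lambda=I$. Then $C\succeq I$ and $t^2\Lambda\preceq I$. The minimum value is $\ell_*=\mathbb E\|\xi\|$.

*Step 1: Optimality conditions.* Let $u(\xi)\in W$ be the gradient of $\|\cdot\|$ at $\xi$, which exists almost everywhere. Gaussian integration by parts gives

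$$H:=\mathbb E\big[\|\xi\|(\xi\xi^\top-I)\big]=\mathbb E[u(\xi)\xi^\top].$$

This is the Hessian at $0$ of the convex function $x\mapsto\mathbb E\|x+\xi\|$, so $H\succeq0$. Also $\operatorname{tr}H=\ell_*$.

Differentiating the Gaussian density shows that $E\mapsto\ell((I+E)^{-1})$ has gradient $-H/2$ at $E=0$. Optimality therefore gives

$$t^2\langle H,\Lambda'\rangle\le t^2\langle H,\Lambda\rangle\le\ell_*\qquad\text{for all }\Lambda'\in\mathcal L.\tag{3}$$

It follows that $t^2H/\ell_*\preceq C'$ for some $C'\in\mathcal C$. Otherwise, separate $t^2H/\ell_*$ from the closed convex set $\{C'-E:C'\in\mathcal C,\ E\succeq0\}$. The separating matrix is positive semidefinite. Scaled so that $\max_{g\in G}g^\top\Lambda'g=1$, it violates (3).

Hence some finitely supported random $g\in G$ has

$$\mathbb Egg^\top=\tfrac12(C+C')\succeq\tfrac12(I+t^2H/\ell_*).$$

*Step 2: Choosing gradients.* Let $h_1\ge\dots\ge h_d$ be the eigenvalues of $H$. They sum to $\ell_*$, and $\sum_{k\le d}1/k\le L$. So $h_k\ge\ell_*/(kL)$ for some $k$. On the span of the top $k$ eigenvectors, the second moment of $Hg$ is at least

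$$\frac{h_k^2}2\Big(1+\frac{t^2h_k}{\ell_*}\Big)\ge\frac{\ell_*^2(k+t^2)}{2k^3L^3}.$$

By (F5) there are $g_1,\dots,g_j\in G$, with $k/8\le j\le k$, such that $B=[Hg_1,\dots,Hg_j]$ satisfies

$$B^\top B\succeq s^2I,\qquad s^2=\frac{\ell_*^2(k+t^2)}{8k^2L^3}.$$

*Step 3: Shattering them.* The matrix $O=sB(B^\top B)^{-1}$ is a contraction. For $y\in\mathbb R^j$, put $w(y)=HOy$. Then $\langle g_i,w(y)\rangle=sy_i$ for every $i$.

For standard Gaussian $y$, the covariance of $w(y)$ is at most $H^2$. By (F3) and (F4), a uniform sign vector $\chi$ therefore has $\mathbb E\|w(\chi)\|_W\lesssim L$. Markov's inequality and (F6) give $\gamma_r\gtrsim s/L$ for $r=\lceil j/2\rceil$. Since $r\le k\le16r$,

$$\ell_*\lesssim L^{5/2}\frac{k\gamma_r}{\sqrt{k+t^2}}\lesssim L^{5/2}\frac{r\gamma_r}{\sqrt{r+t^2}}.$$

**(b)** By (F3), $\mathrm{Rad}_N\lesssim\max_{C\in\mathcal C}\ell(C)/\sqrt N$. Apply (a) with $t=0$, using continuity for singular $C$.

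**(c)** Apply (a) with $C=C_0$ and $t^2=d$, and put $\Sigma=2d(C_0^{-1}+d\Lambda)^{-1}$. Then $g^\top\Sigma^{-1}g\le1$ on $G$, and $\ell(\Sigma)\lesssim L^{5/2}\Gamma$. Choose coordinates in which $\Sigma=I$. ∎

### C.2 Proof of Proposition 2

**Privacy:** The matrix $\Lambda$ does not depend on the private batch, and $|\Lambda^{1/2}g|\le1$ on $G$. Apply (F1) with $T=1$.

**Error bound:** Let $C=\mathbb Egg^\top$ and $M=C+\lambda C_0$. Then $|M^{-1/2}g|^2\le d/\lambda$ on $G$. By (F7), the second moment $C_S$ of any batch of size at least $b$ satisfies

$$-M/2\preceq C_S-C\preceq M/2\tag{4}$$

except with probability $1/(dn)$.

The error never exceeds $2$, so failure of (4) for the first batch costs $O(1/n)$. Condition on a first batch that satisfies (4). Then $M\preceq4\lambda\hat C$.

Put $Q=V\hat C^{-1}$, so that $I-Q=t^2V\Lambda$. Projection onto $G$ at most doubles the error. Before projection, the error is

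$$Q(\bar g_{\rm pub}-\theta)-Q(\bar g_{\rm priv}-\theta)+(\bar g_{\rm priv}-\theta)+\sigma t^2V\Lambda^{1/2}\xi.$$

The third term has expected norm at most $2\,\mathrm{Rad}_N$. The fourth has covariance $\sigma^2t^4V\Lambda V\preceq V/b$, so its expected norm is at most $\ell(V)/\sqrt b$.

For the first two terms, let $S$ be the batch in question and put $\zeta=\|M^{-1/2}C_SM^{-1/2}\|_{\rm op}$. We always have $\zeta\le d$, so (4) gives $\mathbb E\zeta\le3$. Moreover,

$$QC_SQ^\top\preceq4\lambda\zeta\,V\hat C^{-1}V\preceq4\lambda\zeta\,V.$$

By (F3), each of these terms has expected norm

$$O\big(\mathbb E\ell(QC_SQ^\top)/\sqrt b\big)=O\big(\sqrt{\lambda/b}\;\ell(V)\big).$$

Since $\hat C\in\mathcal C$, Lemma 1(a) bounds $\ell(V)/\sqrt b$ by a constant times

$$L^{5/2}\max_k\frac{k\gamma_k}{\sqrt{bk+\sigma^{-2}}}\le L^{5/2}\max_k\beta_k\min\Big\{\frac1{\sqrt b},\ \sigma\sqrt k\Big\}.\qquad∎$$

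### C.3 Proof of Proposition 4

Write $X(w)=F(w)-F^*$. For points and lists in $W$ we have $0\le D_\pi(w,z)\le4$. We measure the quality of a tangent model by

$$\Delta(\pi)=\max_{w\in W}\big[D_\pi(w)-2X(w)\big]\in[0,4].$$

Fix a round, and condition on $\pi$ and $\hat\theta$. Put $\theta=\mathbb Ea_\pi(z)$ and $e=\|\hat\theta-\theta\|$. Let $\pi'=(w_1,\dots,w_T)$ be the new list, let $\bar X=\operatorname{avg}_tX(w_t)$, and let $w^\circ$ attain $\Delta(\pi')$.

The part of the gradient that depends on an individual sample has Euclidean norm at most $2$. By the central version of (F1), $\pi'$ is $(0.1,\delta_0)$-DP in $S$. Note that $e^{0.1}\le9/8$. If $w$ is any function of $\pi'$, such as $w^\circ$ or $w_t$, then (F2) gives

$$\big|\mathbb E[D_{\pi,S}(w)-D_\pi(w)]\big|\le\tfrac18\mathbb ED_\pi(w)+4\delta_0\le\tfrac14\mathbb EX(w)+\tfrac18\Delta(\pi)+4\delta_0.\tag{5}$$

By (2), up to a term that does not depend on $w$,

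$$\tilde F_S(w)=X(w)+\langle\hat\theta-\theta,w\rangle+D_{\pi,S}(w)-D_\pi(w).\tag{6}$$

Adding a linear function does not change a Bregman divergence. Hence

$$D_{\pi',S}(w^\circ)=\operatorname*{avg}_t\big[\tilde F_S(w^\circ)-\tilde F_S(w_t)\big]+\operatorname*{avg}_t\langle\nabla\tilde F_S(w_t),w_t-w^\circ\rangle.$$

The gradients of $\tilde F_S$ lie in $3G\subseteq3\mathbb B$. By Lemmas 8 and 1(c), the last average has expectation at most some $\rho\lesssim L^3\Gamma/b$. Substituting (6) and using (5) gives

$$\mathbb ED_{\pi',S}(w^\circ)\le\tfrac54\mathbb EX(w^\circ)-\tfrac34\mathbb E\bar X+\tfrac14\Delta(\pi)+2e+\rho+8\delta_0.$$

Another use of (F2) gives $\mathbb ED_{\pi'}(w^\circ)\le\frac98\mathbb ED_{\pi',S}(w^\circ)+4\delta_0$. Since $\frac98\cdot\frac54<2$ and $X\ge0$, we obtain

$$\mathbb E\big[\Delta(\pi')+\tfrac12\bar X\big]\le\tfrac12\Delta(\pi)+3e+2\rho+13\delta_0.$$

Each round uses fresh samples, so $\mathbb Ee\le\alpha$. After $J$ rounds, $\mathbb E\bar X\lesssim2^{-J}+\alpha+\rho+\delta_0$. Convexity of $F$ completes the proof. ∎

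### C.4 Proof of Theorem 3

**Lower bound:** We begin with a lemma that also serves for Theorem 6.

Fix $k\le d$ and $s\in\{1,k\}$. Define $q$ and $a$ by

$$q=\min\{\sqrt m+6\nu/\sqrt k,\ \sqrt n\},\qquad \sqrt a=1+3q\sqrt{s/k}.$$

Draw $p_1,\dots,p_k$ independently with density proportional to $(1-p^2)^{a-1}$ on $[-1,1]$. Given $p$, a sample consists of a uniformly random $s$-element set $I\subseteq[k]$ and independent signs $(x_j)_{j\in I}$ with means $p_j$.

**Lemma 9.** *In either model, every semi-DP algorithm with output $u\in[-1,1]^k$ satisfies*

$$\mathbb E\big[\|p\|_1-\langle p,u\rangle\big]\ge\frac k{6\sqrt a}.$$

*Proof.* Let $\psi(z)=\sum_{j\in I}(x_j-p_j)e_j$ and $\psi_i=\psi(z_i)$. Given $p$, these vectors are independent and centered. They have covariance at most $(s/k)I_k$ and norm at most $2\sqrt s$.

Differentiating the likelihood gives

$$(1-p_j^2)\,\partial_{p_j}\mathbb E[u_j\mid p]=\mathbb E\Big[u_j\sum_i(\psi_i)_j\ \Big|\ p\Big].$$

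Integrating by parts against the prior and summing over $j$ yields

$$2a\,\mathbb E\langle p,u\rangle=\sum_{i\le n}\mathbb E\langle u,\psi_i\rangle.\tag{7}$$

By Cauchy–Schwarz, the whole sum is at most $\sqrt{ksn}$, and its public part is at most $\sqrt{ksm}$. We show that its private part is at most $6\nu\sqrt s$.

Condition on $p$ and the public samples. Let $v$ be any DP function of the private samples with $|v|\le M$. For a fresh $z'$, the variable $\langle v,\psi(z')\rangle$ is centered and has variance at most $(s/k)\mathbb E|v|^2$. Applying (F2) to positive and negative parts gives, for each private $i$,

$$\mathbb E\langle v,\psi_i\rangle\le2\varepsilon\sqrt{s/k}\,(\mathbb E|v|^2)^{1/2}+4\delta M\sqrt s.\tag{8}$$

In the central model, take $v=u$ and $M=\sqrt k$. Each private term is then at most $6\varepsilon\sqrt s$.

In the local model, let $\tau$ be the transcript and take $v_i=\mathbb E[\psi_i\mid\tau]$, with $M=2\sqrt s$. The left side of (8) equals $\mathbb E|v_i|^2$. Since $\delta\le\varepsilon^2/k$, we get $\mathbb E|v_i|^2\le16\varepsilon^2s/k$.

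The likelihood of a transcript is a product of one factor per user. The private samples therefore remain independent given $\tau$. Hence $\mathbb E\langle v_i,v_l\rangle=\mathbb E\langle\psi_i,\psi_l\rangle=0$ for $i\ne l$. The private part of (7) is thus $\mathbb E\langle u,\sum_iv_i\rangle\le4\varepsilon\sqrt{ns}$.

In both models we conclude that

$$\mathbb E\langle p,u\rangle\le\frac{q\sqrt{ks}}{2a}\le\frac k{6\sqrt a}.$$

The prior has $\mathbb Ep_j^2=1/(2a+1)$ and $\mathbb Ep_j^4\le3(\mathbb Ep_j^2)^2$. Hölder's inequality gives $\mathbb E|p_j|\ge1/(3\sqrt a)$, which proves the lemma. ∎

Now let $g_1,\dots,g_k$ witness $\gamma_k$. Define

$$u(w)=\frac1{\gamma_k}(\langle g_j,w\rangle)_{j\le k},\qquad U=\{w\in W:u(w)\in[-1,1]^k\}.$$

Then $u(U)=[-1,1]^k$. For a map $z\mapsto g(z)\in G$, use the loss

$$f(w,z)=\frac12\min_{x\in U}\max_{g\in G}\langle g,w-x\rangle-\frac12\langle g(z),w\rangle.\tag{9}$$

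It is convex, with subgradients in $G$. Replacing $w$ by a minimizing $x$ never increases it, so we may assume that the learner outputs a point of $U$.

Take $s=1$, and set $g(z)=x_jg_j$ when $I=\{j\}$. On $U$ we have $F(w)=-\gamma_k\langle p,u(w)\rangle/(2k)$. Lemma 9 gives

$$\mathcal R\ge\frac{\gamma_k}{12\sqrt a}=\frac{\beta_k}{12(\sqrt k+3q)}.$$

If $\max\{m,\nu\}\ge d$, then $q\ge\sqrt k$. For all parameters,

$$\frac1{1+q}\gtrsim\min\Big\{\frac1{\sqrt{m+1}},\ \frac{\sqrt k}\nu+\frac1{\sqrt n}\Big\}.\tag{10}$$

Maximizing over $k$ proves $\mathcal R\gtrsim\Phi$.

**Upper bound:** We always have $\Phi\ge\beta_{\max}/\sqrt{2n}\ge1/\sqrt{2n}$.

*Case 1: $\nu\ge\max\{m,d\}$.* Apply Proposition 7 with $K=W$ and $r=0$, in the coordinates of Lemma 1(c). Together with Lemma 1(b), this gives

$$\mathcal R\lesssim L^3\Big(\frac\Gamma\nu+\frac{\beta_{\max}}{\sqrt n}\Big).$$

Since $k(m+1)\le2\nu^2$ for all $k\le d$, we have $\Gamma/\nu\lesssim\Phi$.

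*Case 2: $m\ge\max\{\nu,d\}$.* Keep $m'=\min\{m,\lfloor n/2\rfloor\}$ public samples and treat the rest as private. Put $b=\lfloor m'/(3J)\rfloor$ and $N=\lfloor(n-m')/J\rfloor$.

If $b=0$, then $\nu\le m\lesssim L$. So $\Phi\gtrsim1/L$, and the trivial bound $\mathcal R\le2$ suffices.

Otherwise run Algorithm 2. Each private sample is used in only one call to Algorithm 1, so the algorithm is semi-DP. The parameters satisfy

$$b\gtrsim m/L,\qquad N\gtrsim n/L,\qquad \lambda\lesssim L^2,\qquad \sigma\lesssim L^{3/2}/\nu.$$

Proposition 2 and Lemma 1(b) give $\alpha\lesssim L^5\Phi$. For $k\le d$ we have $\sqrt k/m\le\min\{1/\sqrt m,\sqrt k/\nu\}$, so $\Gamma/m\lesssim\Phi$. Proposition 4 now gives $\mathcal R\lesssim L^5\Phi$. ∎

### C.5 Proof of Corollary 5

Put $t=\nu/\sqrt m$ and $\Psi(t)=\max_k\beta_k\min\{1,\sqrt k/t\}$. By Theorem 3, the risks $\mathcal R_{\rm pub}$, $\mathcal R_{\rm priv}$ and $\mathcal R$ lie between $\Omega(1)$ and $O(L^5)$ times, respectively,

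$$\frac{\beta_{\max}}{\sqrt m},\qquad\frac{\Gamma/t}{\sqrt m}+\frac{\beta_{\max}}{\sqrt n},\qquad\frac{\Psi(t)}{\sqrt m}+\frac{\beta_{\max}}{\sqrt n}.$$

Let $t_*=\Gamma/\beta_{\max}\in[1,\sqrt d]$. The ratio $\min\{\beta_{\max},\Gamma/t\}/\Psi(t)$ is at least $1$. It is nondecreasing for $t\le t_*$, nonincreasing for $t\ge t_*$, and equal to $\kappa$ at $t_*$. This proves the upper bound on the gain.

For the lower bound, take $m=d^2$ and $n=d^3$. Choose $\varepsilon\le1$ so that $\nu=t_*d$, and set $\delta=\varepsilon^2/d$. Then $L\asymp\log(2d)$. The term $\beta_{\max}/\sqrt n$ is dominated, because $\Psi(t_*)\ge\beta_{\max}/\sqrt d$.

Finally, a maximizer of $\beta_k$ shows that $\kappa\le t_*$. A maximizer of $\sqrt k\beta_k$ shows that $\kappa\le\sqrt d/t_*$. Hence $\kappa\le d^{1/4}$. ∎

## D Optimal Semi-DP Model Training with Few Public Samples

### D.1 Proof of Proposition 7

Reducing $m$ to $\lfloor n/2\rfloor$ changes $m+1$ by at most a factor of $2$.

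**Privacy:** Private samples enter only through noisy averages over at least $n/2$ samples. The gradient of the penalty is the same for every sample. So (F1) applies. For the same reason, given $z_1,\dots,z_{j-1}$, every iterate of phase $j$ is $(\varepsilon,\delta_0)$-DP in all of $S_j$.

**Empirical risk:** The function $F$ is $1$-Lipschitz, so its value at the projection of $w$ onto $W$ is at most $F^+(w)$. Thus $X:=F^+-F^*\ge0$, and it suffices to bound $\operatorname{avg}_t\mathbb EX(w_t)$.

Write a minimizer of $F$ on $W$ as $w^*=x^*+y^*$, with $x^*\in K$ and $|y^*|\le r$. Given the noise and $z_1,\dots,z_{j-1}$, the iterates of phase $j$ are symmetric functions of $z_j,\dots,z_n$. Hence, in that phase,

$$\mathbb E\langle\nabla f^+(w_t,z_j),y_j-y^*\rangle=\mathbb E\langle g_t,y_j-y^*\rangle.$$

Let $j(t)$ be the phase of step $t$. The regret bound for projected online gradient descent now gives

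$$\operatorname*{avg}_t\mathbb E\langle g_t,y_{j(t)}-y^*\rangle\le\frac{2r}{\sqrt{\max\{m,1\}}}.$$

For $m=0$ this follows directly from $|g_t|\le2$. Lemma 8 bounds $\operatorname{avg}_t\mathbb E\langle g_t,x_t-x^*\rangle$. Adding the two bounds and using convexity,

$$\operatorname*{avg}_t\ \mathbb EF^+_{S_{j(t)}}(w_t)-F^*\ \lesssim\ \frac{\sqrt L\,\omega(K)}\nu+\frac r{\sqrt{m+1}}.\tag{11}$$

**Population risk:** Let $K'=K+r\mathbb B$ and $\eta>0$. Projected subgradient descent on $F^+$ yields a deterministic list $\pi$ in $K'$ such that

$$\operatorname*{avg}_{v\in\pi}\langle\nabla F^+(v),v-w\rangle\le\eta\qquad\text{for all }w\in K'.$$

Form the tangent model of $f^+$ at $\pi$. On $K'$ it satisfies $D_\pi(w)\le X(w)+\eta$ and $0\le D_\pi(w,z)\le M$, where $M=4\operatorname{diam}K'\lesssim\omega(K)+r$.

Fix $t$, and let $S=S_{j(t)}$ and $N=|S|$. By (2),

$$F^+_S(w)=F^+(w)+c_S+\langle e_S,w\rangle+D_{\pi,S}(w)-D_\pi(w).$$

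Here $\mathbb Ec_S=0$, and $e_S$ is the sampling error in the mean of $N$ i.i.d. vectors from $G$. Therefore

$$\mathbb E\max_{w\in K'}|\langle e_S,w\rangle|\le2\,\mathrm{Rad}_N+r/\sqrt N.$$

By (F2), $\mathbb ED_{\pi,S}(w_t)\ge e^{-1}\mathbb ED_\pi(w_t)-M\delta_0$. Combining these facts gives

$$\mathbb EF^+_S(w_t)-F^*\ge e^{-1}\mathbb EX(w_t)-2\,\mathrm{Rad}_N-r/\sqrt N-M\delta_0-\eta.$$

Let $\eta\to0$, average over $t$, and apply (11). The terms $r/\sqrt N$ and $M\delta_0$ are absorbed by the right side of (11). ∎

### D.2 Proof of Theorem 6

**Lower bound:** Use the loss (9) with $s=k$. Put $Z=\sqrt k(1+4\sqrt L)$. Set $g(z)=Z^{-1}\sum_jx_jg_j$ if this vector lies in $\mathbb B$, and $g(z)=0$ otherwise.

After averaging over $p$, the signs $x$ are uniform. The bounded differences inequality shows that truncation occurs with probability at most $e^{-8L}$.

Without truncation, $F(w)=-\gamma_k\langle p,u(w)\rangle/(2Z)$ on $U$. Truncation changes this by at most $k\gamma_k/(2Z)$ times its conditional probability given $p$. Since $\sqrt a\le4\sqrt n$, Lemma 9 gives

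$$\mathcal R\ge\frac{k\gamma_k}{2Z}\Big(\frac1{6\sqrt a}-2e^{-8L}\Big)\gtrsim\frac{\beta_k}{\sqrt L\,(1+q)}.$$

Apply (10) and maximize over $k$. For unconditional $W$, coordinate vectors show that $\tilde\gamma_k\le\gamma_k$. So the bound also holds with $\tilde\gamma_k$.

**Upper bound:** Put $k_0=\nu^2/(m+1)$. The definition of $\Phi$ gives

$$k\gamma_k\le\nu\Phi\quad(k\le k_0),\qquad k\gamma_k^2\le2(m+1)\Phi^2\quad(k\ge k_0/2).\tag{12}$$

Also $\mathrm{Rad}_N\le\gamma_1/\sqrt N\lesssim\Phi$ for $N\ge n/2$. By Proposition 7, it suffices to find a decomposition with

$$\omega(K)\lesssim L^{3/2}\nu\Phi,\qquad r^2\lesssim L(m+1)\Phi^2.$$

*Unconditional domains.* Let $K$ be the convex hull of the points of $W$ with at most $k_0$ nonzero coordinates. Split each $w\in W$ into its $\lfloor k_0\rfloor$ largest coordinates and the rest. Then

$$\omega(K)\le\mathbb E\|\xi\|_\infty\sum_{k\le k_0}\tilde\gamma_k,\qquad r^2\le\sum_{k>k_0}\tilde\gamma_k^2.$$

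Both required bounds follow from (12) and $\mathbb E\|\xi\|_\infty\lesssim\sqrt L$.

The same proof works when $\Phi$ is defined with $\tilde\gamma_k$. The Rademacher term loses only a factor of $\sqrt L$, because $\gamma_1^2\le\sum_k\tilde\gamma_k^2\le L\max_kk\tilde\gamma_k^2$.

*Unitarily invariant domains.* Let $W\subset\mathbb R^{d_1\times d_2}$ with $d_1\le d_2$. Let $s_j$ be the largest $j$-th singular value of a matrix in $W$. By invariance and convexity, $W$ contains every matrix that is supported on the first $j$ rows and has operator norm at most $s_j$.

More than half of all $j\times d_2$ sign matrices have operator norm $O(\sqrt{d_2})$. Applying (F6) to the coordinate vectors gives

$$s_j\lesssim\sqrt{d_2}\,\gamma_{k_j},\qquad k_j=\lceil jd_2/2\rceil.$$

Let $K$ be the convex hull of the matrices in $W$ of rank at most $j_0=\lfloor k_0/d_2\rfloor$. Truncating the singular value decomposition and using (12), we obtain

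$$\omega(K)\lesssim\sqrt{d_2}\sum_{j\le j_0}s_j\lesssim\sum_{j\le j_0}\frac{k_j\gamma_{k_j}}j\le L\nu\Phi,$$

$$r^2\le\sum_{j>j_0}s_j^2\lesssim\sum_{j>j_0}\frac{k_j\gamma_{k_j}^2}j\lesssim L(m+1)\Phi^2.\qquad∎$$
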